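# A short proof of the Fredholm characterization of an excitatory neuronal pair with Poisson inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair-replica-mean-field models approximate a spiking network by an assembly of neuronal pairs, each driven by independent Poisson inputs. They rest on a result of Baccelli and Taillefumier: the stationary state of a pair of linear Galves–Löcherbach neurons is determined by the unique normalized solution of two coupled Fredholm equations. We give a short, self-contained proof in the original setting of nonnegative weights, positive base rates and finite relaxation times. The proof has two steps. $(i)$ One integration along characteristics identifies the Fredholm operator with the boundary derivative of the solution to a transport problem. $(ii)$ This operator conserves a mass and preserves nonnegative nondecreasing functions, so a Perron–Frobenius argument gives uniqueness among all bounded continuous solutions. Palm calculus, embedded Markov chains and Harris ergodicity are not used. Under the same assumptions, we deduce that the network consistency equations have a solution, without invoking the Poisson Hypothesis.

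## 1. Introduction

In an intensity-based neural network, each neuron spikes at a random rate that depends on the spikes it has received. Linear Galves–Löcherbach (LGL) networks [2, 6] are a basic example: the rate jumps upon reception of a spike, relaxes between spikes, and is reset when the neuron itself spikes. Their stationary laws are rarely explicit. It is therefore useful to understand small circuits exactly, and a pair of neurons is the smallest circuit that exhibits correlations.

### 1.1. Background

Baccelli and Taillefumier developed replica-mean-field (RMF) models of LGL networks, first with single neurons as constituents [2] and then with pairs [3]. The central result of [3] concerns one pair with independent Poisson inputs. Its stationary moment-generating function (MGF) solves a nonlocal transport equation, the pair-PDE, and is an explicit integral of two boundary fluxes. These fluxes form the unique normalized solution of a Fredholm system.

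In [3], this characterization is spread over Lemmas 3.3 and 3.4, the normalization condition that follows them, and Appendix D. (We use the numbering of the arXiv version.) It is collected here as Theorem 2.2.

### 1.2. Aim and contributions

Our aim is to prove this theorem by elementary means, for all nonnegative weights, input rates and reset values, all positive base rates, and all finite relaxation times. The proof gives uniqueness among all bounded continuous fluxes, whereas the probabilistic argument of [3] addresses fluxes that are transforms of positive measures.

For the same parameters, we also obtain a solution to the pair-partition and all-pair consistency equations. In [3], its existence is inferred from the Poisson Hypothesis for the replica limit. We do not address the convergence of replica systems, or uniqueness for the consistency equations.

### 1.3. Methodology

The derivation of the Fredholm system in [3] starts from a general solution containing an unknown function, solves an auxiliary ODE on the boundary, eliminates the unknown function, and differentiates the resulting identity. We instead integrate once along each characteristic, from $-\infty$. This gives a solution operator $S$, and the Fredholm system says that $Sh$ has boundary fluxes $h$.

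The main simplification concerns uniqueness. In [3], the system is interpreted as the invariance equation of an embedded Markov chain. This requires Palm calculus, the computation of a conditional MGF over all input histories, and two further calculations to match the kernels and the normalization. Uniqueness then comes from the Harris ergodicity proved in [2].

We replace all of this by an observation about signs. The Fredholm kernels have mixed signs, but the operator has positive coefficients when written in terms of $h$ and $h'$. It also conserves $h_i(0)+h_j(0)$. Hence the cumulative variation of a fixed point is again a fixed point, which forces the space of fixed points to have dimension at most one.

### 1.4. Structure

Section 2 defines the model and states the theorem, and Section 3 proves it. Section 4 treats the consistency equations. Appendix A gives the routine construction of a stationary law. Appendix B, which is not needed elsewhere, adapts the proof to pairs without relaxation, provided that both neurons have positive reset values and receive some input.

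### 1.5. Related work

The change of variables, the kernels and the use of characteristics are due to [3]. Our conservation law (3.4) is equivalent to the remark following Lemma 3.4 there. An expression of the same type as (3.5) occurs in passing in Appendix D of [3], where its positivity is not exploited. Later work has established the Poisson Hypothesis for several replica models [1, 5], but we know of no other proof of the Fredholm characterization.

The principle that a positive conservative operator fixes the modulus of each of its fixed points is classical in Perron–Frobenius theory [9]. Related entropy arguments are used for renewal equations [7] and for kinetic models of neurons [8]. What is specific here is the order to which the principle is applied, namely that of nonnegative nondecreasing functions. This amounts to treating the fluxes as survival functions of waiting times, in the spirit of the countdown description of spiking networks [10].

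## 2. The stationary regime of a neuronal pair

This section sets up the problem. Section 2.1 defines the dynamics, Section 2.2 derives the pair-PDE, and Section 2.3 states the theorem.

### 2.1. Linear Galves–Löcherbach pairs

Two neurons $i$ and $j$ spike with stochastic intensities $\lambda_i$ and $\lambda_j$. Between spikes, $\lambda_i$ relaxes to $b_i$ with time constant $\tau_i$. A spike of $i$ resets $\lambda_i$ to $r_i$ and adds $\mu_{ji}$ to $\lambda_j$. The same rules hold with $i$ and $j$ exchanged. Finitely many upstream neurons $k\neq i,j$ spike as independent Poisson processes of rates $\beta_k$, and each spike of $k$ adds $(\mu_{ik},\mu_{jk})$ to $(\lambda_i,\lambda_j)$. Except in Appendix B, we assume

$$
0<\tau_i,\tau_j<\infty,\qquad b_i,b_j>0,\qquad r_i,\,r_j,\,\mu_{ij},\,\mu_{ji},\,\mu_{ik},\,\mu_{jk},\,\beta_k\ge 0. \tag{2.1}
$$

The further conditions $r_i\le b_i$ and $r_j\le b_j$ of [3] are not needed. The state $\boldsymbol\lambda=(\lambda_i,\lambda_j)$ is a Markov process on $[0,\infty)^2$ with generator

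$$
\begin{aligned}
\mathcal G\psi={}&\frac{b_i-\lambda_i}{\tau_i}\,\partial_{\lambda_i}\psi+\frac{b_j-\lambda_j}{\tau_j}\,\partial_{\lambda_j}\psi+\sum_{k\ne i,j}\beta_k\big[\psi(\lambda_i+\mu_{ik},\lambda_j+\mu_{jk})-\psi\big]\\
&+\lambda_i\big[\psi(r_i,\lambda_j+\mu_{ji})-\psi\big]+\lambda_j\big[\psi(\lambda_i+\mu_{ij},r_j)-\psi\big].
\end{aligned}
$$

The only probabilistic input is the following standard fact, which is proved in Appendix A.

**Lemma 2.1.** *There is at least one stationary law. Every stationary law has finite second moments and satisfies $\mathbb E[\mathcal G\psi]=0$ for $\psi=\lambda_i$, for $\psi=\lambda_j$, and for $\psi=e^{u\lambda_i+v\lambda_j}$ with $u,v\le0$.*

### 2.2. The pair-PDE

Let $D=(-\infty,0]^2$. Following [3], set

$$
\phi_i(x)=\tau_i\big(e^{x/\tau_i}-1\big),\qquad k_i=e^{r_i\phi_i},\qquad l_{ij}=e^{\mu_{ij}\phi_i},
$$

and define $\phi_j,k_j,l_{ji}$ by exchanging $i$ and $j$. For $(x,y)\in D$ and a pair of functions $h=(h_i,h_j)$, set

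$$
\begin{aligned}
f(x,y)&=\frac{b_i}{\tau_i}\phi_i(x)+\frac{b_j}{\tau_j}\phi_j(y)+\sum_{k\ne i,j}\beta_k\Big(e^{\mu_{ik}\phi_i(x)+\mu_{jk}\phi_j(y)}-1\Big),\\
g_h(x,y)&=l_{ij}(x)k_j(y)\,h_i(x)+k_i(x)l_{ji}(y)\,h_j(y).
\end{aligned}
$$

The *fluxes* of a function $H\in C^1(D)$ are the pair $\big(\partial_yH(\cdot,0),\,\partial_xH(0,\cdot)\big)$. The *pair-PDE* is the equation

$$
(\partial_x+\partial_y-f)H=g_h, \tag{2.2}
$$

together with the requirement that $h$ be the fluxes of $H$. We call a solution *admissible* if $H$ and $h$ are bounded and $H(0,0)=1$.

To relate this equation to the dynamics, let $\psi_{x,y}=e^{\phi_i(x)\lambda_i+\phi_j(y)\lambda_j}$. Since $\phi_i'=1+\phi_i/\tau_i$, and likewise for $j$,

$$
\mathcal G\psi_{x,y}=(f-\partial_x-\partial_y)\psi_{x,y}+l_{ij}(x)k_j(y)\,\lambda_j\psi_{x,0}+k_i(x)l_{ji}(y)\,\lambda_i\psi_{0,y}.
$$

For a law with finite mean, the *transform* $H(x,y)=\mathbb E[\psi_{x,y}]$ is its MGF evaluated at $(\phi_i(x),\phi_j(y))$. It is bounded and $C^1$, with bounded fluxes

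$$
h_i(x)=\mathbb E\big[\lambda_je^{\phi_i(x)\lambda_i}\big],\qquad h_j(y)=\mathbb E\big[\lambda_ie^{\phi_j(y)\lambda_j}\big]. \tag{2.3}
$$

Thus $H$ is an admissible solution whenever $\mathbb E[\mathcal G\psi_{x,y}]=0$ on $D$. By Lemma 2.1, this holds for every stationary law.

### 2.3. The Fredholm characterization

The kernels of [3] are

$$
\begin{aligned}
K_{ij}(z,u)&=l_{ij}(u)k_j(u-z)\,e^{\int_u^zf(v,v-z)\,dv},& Q_{ij}&=\big(\partial_z-f(z,0)\big)K_{ij},\\
M_{ij}(z,u)&=l_{ji}(u)k_i(u+z)\,e^{\int_u^0f(v+z,v)\,dv},& R_{ij}&=\big(\partial_z-f(z,0)\big)M_{ij}.
\end{aligned}
$$

Let $X$ be the space of pairs of bounded continuous real functions on $(-\infty,0]$. The operator $\mathcal L=(\mathcal L_i,\mathcal L_j)$ is defined on $X$ by

$$
\mathcal L_ih(z)=k_i(z)h_j(0)-\int_{-\infty}^zQ_{ij}(z,u)h_i(u)\,du-\int_{-\infty}^0R_{ij}(z,u)h_j(u)\,du \tag{2.4}
$$

and by the mirror formula for $\mathcal L_j$. Here and below, *mirror* refers to exchanging $i$ with $j$ together with the two coordinates of $D$. The normalization condition is

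$$
\int_{-\infty}^0K_{ij}(0,u)h_i(u)\,du+\int_{-\infty}^0M_{ij}(0,u)h_j(u)\,du=1. \tag{2.5}
$$

**Theorem 2.2.** *Assume (2.1).*

*(i) The Fredholm system $h=\mathcal Lh$ has exactly one solution $h\in X$ satisfying (2.5). All other solutions in $X$ are multiples of it.*

*(ii) The pair-PDE has exactly one admissible solution. Its fluxes are the normalized solution $h$ of (i), and it is given by*

$$
H(x,y)=\int_{-\infty}^xg_h(u,y-x+u)\,e^{\int_u^xf(v,y-x+v)\,dv}\,du. \tag{2.6}
$$

*(iii) The pair has exactly one stationary law, and $H$ is its transform. In particular, (2.3) holds, the stationary rates are $\beta_i=h_j(0)$ and $\beta_j=h_i(0)$, and $\mathbb E[\lambda_i\lambda_j]=h_i'(0)$.*

## 3. Analysis of the pair-PDE

This section proves Theorem 2.2. Section 3.1 records three properties of the integrating factors. Section 3.2 shows that the pair-PDE and the Fredholm system are equivalent, and Section 3.3 establishes uniqueness.

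### 3.1. Integrating factors along the characteristics

The characteristics of (2.2) are parallel to the diagonal. For $t\ge0$ and $(x,y)\in D$, we therefore introduce

$$
E_t(x,y)=e^{\int_0^tf(x-s,y-s)\,ds},\qquad
\begin{aligned}
A_t(x,y)&=l_{ij}(x-t)k_j(y-t)E_t(x,y),\\
B_t(x,y)&=k_i(x-t)l_{ji}(y-t)E_t(x,y).
\end{aligned}
$$

The functions $A$ and $B$ are mirrors of each other.

**Lemma 3.1.** *Let $P$ denote $A$ or $B$.*

*(a) $(\partial_t+\partial_x+\partial_y)P_t=f(x,y)P_t$.*

*(b) For some $c>0$, the functions $E_t$ and $P_t$, and the derivatives of $P$ in $(t,x,y)$ up to order two, are $O(e^{-ct})$ uniformly on $D$.*

*(c) For $t>0$, the functions $P_t$, $\partial_xP_t$, $\partial_yP_t$ and $\partial_{xy}P_t$ are strictly positive.*

*Proof.* For some constants $p,q\ge0$,

$$
\log P_t=p\,\phi_i(x-t)+q\,\phi_j(y-t)+\int_0^tf(x-s,y-s)\,ds .
$$

The operator $\partial_t+\partial_x+\partial_y$ annihilates the first two terms and sends the third to $f(x,y)$. This is (a).

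Since $f(x-s,y-s)\le b_i(e^{-s/\tau_i}-1)$, we have $P_t\le E_t\le e^{b_i(\tau_i-t)}$. The derivatives of $\log P$ are $O(1+t)$, because $\phi_i,\phi_j,f$ and their derivatives are bounded. This gives (b).

Finally, $\phi_i',\phi_j',\partial_xf,\partial_yf$ are positive and $\partial_{xy}f\ge0$. For $t>0$, it follows that $\partial_x\log P_t>0$, $\partial_y\log P_t>0$ and $\partial_{xy}\log P_t\ge0$. These inequalities imply (c). ∎

### 3.2. Integral representation and boundary equations

For $h\in X$, define

$$
Sh(x,y)=\int_0^\infty E_t\,g_h(x-t,y-t)\,dt=\int_0^\infty\big[A_t\,h_i(x-t)+B_t\,h_j(y-t)\big]\,dt, \tag{3.1}
$$

where $E_t,A_t,B_t$ are evaluated at $(x,y)$. This is the right-hand side of (2.6). Comparing definitions also gives

$$
K_{ij}(z,u)=A_{z-u}(z,0),\qquad M_{ij}(z,u)=B_{-u}(z,0), \tag{3.2}
$$

so the normalization (2.5) reads $Sh(0,0)=1$. The next lemma expresses $\mathcal L$ in terms of $S$.

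**Lemma 3.2.** *For any prescribed $h\in X$, the function $Sh$ is the unique bounded $C^1$ solution of (2.2). Its fluxes are $\mathcal Lh$.*

*Proof.* If $H$ is a bounded $C^1$ solution, then

$$
\frac{d}{dt}\big[E_t(x,y)H(x-t,y-t)\big]=-E_t(x,y)\,g_h(x-t,y-t).
$$

Since $E_0=1$ and $E_t\to0$, integration over $t\geq 0$ yields $H=Sh$.

Conversely, write

$$
Sh(x,y)=\int_{-\infty}^xA_{x-u}(x,y)h_i(u)\,du+\int_{-\infty}^yB_{y-u}(x,y)h_j(u)\,du .
$$

By Lemma 3.1(b), this function is bounded and $C^1$, and

$$
\partial_ySh=B_0\,h_j(y)+\int_0^\infty\big[\partial_yA_t\;h_i(x-t)+(\partial_tB_t+\partial_yB_t)\,h_j(y-t)\big]\,dt. \tag{3.3}
$$

Adding the mirror formula and using Lemma 3.1(a) gives $(\partial_x+\partial_y)Sh=g_h+fSh$. By (3.2), Lemma 3.1(a) also gives

$$
Q_{ij}(z,z-t)=-\partial_yA_t(z,0),\qquad R_{ij}(z,-t)=-(\partial_t+\partial_y)B_t(z,0).
$$

As $B_0(z,0)=k_i(z)$, formula (3.3) at $(z,0)$ is exactly (2.4). The other flux follows by symmetry. ∎

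Lemma 3.2 has two consequences. First, the admissible solutions of the pair-PDE are precisely the functions $Sh$ for which $h\in X$ satisfies $h=\mathcal Lh$ and (2.5). Second, evaluating (2.2) for $H=Sh$ at the origin, where $f$ vanishes, gives the conservation law

$$
\mathcal L_ih(0)+\mathcal L_jh(0)=h_i(0)+h_j(0),\qquad h\in X. \tag{3.4}
$$

### 3.3. Uniqueness via monotonicity

Let $X^1$ consist of the elements of $X$ that have a bounded continuous derivative, and let

$$
\mathcal C=\{h\in X^1:\ h\ge0,\ h'\ge0\}.
$$

Inequalities and absolute values of pairs are understood componentwise. For $h\in X^1$, we can compute $\mathcal L_ih=\partial_ySh(\cdot,0)$ by differentiating (3.1) directly. With all coefficients evaluated at $(x,0)$,

$$
\mathcal L_ih(x)=\int_0^\infty\big[\partial_yA_t\;h_i(x-t)+\partial_yB_t\;h_j(-t)+B_t\,h_j'(-t)\big]\,dt, \tag{3.5}
$$

$$
\begin{aligned}
(\mathcal L_ih)'(x)=\int_0^\infty\big[\,&\partial_yA_t\;h_i'(x-t)+\partial_{xy}A_t\;h_i(x-t)\\
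&+\partial_{xy}B_t\;h_j(-t)+\partial_xB_t\;h_j'(-t)\big]\,dt .
\end{aligned} \tag{3.6}
$$

Every coefficient in these formulas and their mirrors is positive, by Lemma 3.1(c). Therefore

$$
\mathcal L\,\mathcal C\subset\mathcal C,\qquad\text{and}\qquad(\mathcal L_ih)'(0)>0\ \text{ for all } h\in\mathcal C\setminus\{0\}. \tag{3.7}
$$

To apply this to an arbitrary bounded fixed point, we first check that such a point has finite variation.

**Lemma 3.3.** *If $h\in X$ and $h=\mathcal Lh$, then $h\in X^1$ and $h'$ is integrable on $(-\infty,0]$.*

*Proof.* By (3.2) and Lemma 3.1(b), we may differentiate (2.4) in $z$, and the derivative is bounded and continuous. So $h\in X^1$. Let $C$ be a bound for $|h|$ and $|h'|$.

Put $a(t)=\partial_yA_t(0,0)$. By Lemma 3.1, we have $0\le\partial_yA_t(x,0)\le a(t)$ and

$$
\theta:=\int_0^\infty a(t)\,dt<\int_0^\infty(\partial_x+\partial_y)A_t(0,0)\,dt=-\int_0^\infty\partial_tA_t(0,0)\,dt=1 .
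$$

Formula (3.6) gives

$$
|h_i'(x)|\le\int_0^\infty a(t)\,|h_i'(x-t)|\,dt+C\int_0^\infty\partial_x\big(\partial_yA_t+\partial_yB_t+B_t\big)(x,0)\,dt .
$$

The last term is nonnegative, and its integral over $x\le0$ is finite by Lemma 3.1(b). Let $I_n=\int_{-n}^0|h_i'|$, and note that $\int_{-n}^0|h_i'(x-t)|\,dx\le I_n+Ct$. Integrating the inequality over $[-n,0]$ gives $I_n\le\theta I_n+C'$, with $C'$ independent of $n$. Hence $h_i'$ is integrable, and so is $h_j'$ by symmetry. ∎

We can now apply the Perron–Frobenius argument, with the cumulative variation in the role of the modulus.

**Lemma 3.4.** *If $h\in X$, $h=\mathcal Lh$ and $h_i'(0)=0$, then $h=0$.*

*Proof.* By Lemma 3.3, we may define

$$
w(x)=|h(-\infty)|+\int_{-\infty}^x|h'(u)|\,du .
$$

The pairs $w$ and $w\pm h$ belong to $\mathcal C$. By (3.7), so do $\mathcal Lw$ and $\mathcal Lw\pm h$. It follows that

$$
(\mathcal Lw)'\ge|h'|=w',\qquad\mathcal Lw(-\infty)\ge|h(-\infty)|=w(-\infty).
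$$

Both components of $\mathcal Lw-w$ are thus nonnegative and nondecreasing. By (3.4), their values at $0$ sum to zero, so $\mathcal Lw=w$. In particular, $(\mathcal L_iw)'(0)=|h_i'(0)|=0$. By (3.7), this forces $w=0$, and hence $h=0$. ∎

*Proof of Theorem 2.2.* A stationary law exists, and its transform is an admissible solution (Section 2.2). By Lemma 3.2, its fluxes form a fixed point of $\mathcal L$ satisfying (2.5). By Lemma 3.4, the linear functional $h\mapsto h_i'(0)$ is injective on the space of fixed points, so this space has dimension one. The left-hand side of (2.5) is linear in $h$, and (i) follows.

Statement (ii) follows from (i) and Lemma 3.2.

By (ii), the MGFs of any two stationary laws agree on $(-\tau_i,0)\times(-\tau_j,0)$. By analyticity they agree on the whole open negative quadrant, so the laws coincide. The moment formulas follow from (2.3). This proves (iii). ∎

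## 4. Consistency equations for pair-RMF models

This section applies Theorem 2.2 to networks. Section 4.1 recalls the equations of [3, Section 5], and Section 4.2 shows that they have a solution.

### 4.1. Pair-partition and all-pair equations

Consider $N\ge2$ neurons with parameters as in (2.1). For $\beta\in[0,\infty)^N$, let $F_{ij}(\beta)$ be the two stationary rates of the pair $(i,j)$ when every other neuron $k$ is replaced by a Poisson source of rate $\beta_k$. Define $F_k(\beta)$ likewise for a single neuron $k$. This is a special case of the pair, obtained by pairing $k$ with a copy of itself that has no connections.

Given a partition of the neurons into a set $\mathcal P$ of pairs and a set $\mathcal S$ of singletons, the pair-partition equations are

$$
(\beta_i,\beta_j)=F_{ij}(\beta)\quad\text{for }(i,j)\in\mathcal P,\qquad\beta_k=F_k(\beta)\quad\text{for }k\in\mathcal S. \tag{4.1}
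$$

The all-pair equations, whose unknowns are $\beta_i^j$ for $i\ne j$, are

$$
(\beta_i^j,\beta_j^i)=F_{ij}(\beta)\quad\text{for }i<j,\qquad\text{where }\ \beta_k=\frac1{N-1}\sum_{l\ne k}\beta_k^l. \tag{4.2}
$$

### 4.2. Existence of consistent rates

The reset rule bounds the output rates, and uniqueness for the pair-PDE makes them continuous in the input rates. These two facts suffice.

**Corollary 4.1.** *For every finite network with parameters as in (2.1), each of the systems (4.1) and (4.2) has a nonnegative solution.*

*Proof.* For a pair with output rates $\beta_i,\beta_j$, the identity $\mathbb E[\mathcal G\lambda_i]=0$ is the second-moment formula of [3, Section 4.1]. It gives

$$
\beta_i^2\le\mathbb E[\lambda_i^2]=\frac{b_i-\beta_i}{\tau_i}+r_i\beta_i+\sum_{k\ne i}\mu_{ik}\beta_k. \tag{4.3}
$$

Choose $\rho\ge1$ with $\rho\ge b_i/\tau_i+r_i+\sum_{k\ne i}\mu_{ik}$ for all $i$, and suppose that all input rates are at most $\rho$. If the larger output rate, say $\beta_i$, exceeded $\rho$, then (4.3) would give $\beta_i^2\le\rho\beta_i$, a contradiction. So the output rates are at most $\rho$, and the second moments are uniformly bounded.

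Now let the input rates converge within $[0,\rho]$. By the moment bound, the corresponding stationary laws are tight. Along any weakly convergent subsequence, the expectations of continuous functions of at most linear growth also converge. Each limit law therefore satisfies $\mathbb E[\mathcal G\psi_{x,y}]=0$ for the limiting input rates. Its transform is admissible, so it is the stationary law by Theorem 2.2. Thus $F_{ij}$ and $F_k$ are continuous on $[0,\rho]^N$.

The right-hand sides of (4.1) and (4.2) now define continuous self-maps of $[0,\rho]^N$ and $[0,\rho]^{N(N-1)}$, respectively. Each has a fixed point by Brouwer's theorem. ∎

## Appendix A. Existence of a stationary law

We use the Krylov–Bogolyubov theorem [4, Section 3.1] in the following form. A right-continuous Markov process on a Polish space has a stationary law if its semigroup preserves bounded continuous functions and its laws at times $t\ge0$, started from some point, form a tight family.

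*Proof of Lemma 2.1.* Generate the spikes of each neuron as the points of a unit-rate planar Poisson process lying below its intensity. Let $V=\lambda_i+\lambda_j$, and let $C$ denote constants depending only on the parameters. After $n$ jumps, $V\le V(\boldsymbol\lambda(0))+C(n+1)$, and the jump rate is $V+\sum_{k\neq i,j}\beta_k$. The number of jumps is thus dominated by a linear birth process, which has finite moments at all times. So there is no explosion, and Dynkin's formula holds from every initial state for the functions listed in the lemma.

We have

$$
\mathcal G\lambda_i=\frac{b_i-\lambda_i}{\tau_i}+r_i\lambda_i+\mu_{ij}\lambda_j+\sum_{k\ne i,j}\mu_{ik}\beta_k-\lambda_i^2 ,
$$

and similarly for $j$. Hence $\mathcal GV\le C-V$, and

$$
\mathbb E_{\boldsymbol\lambda}\big[V(\boldsymbol\lambda(t))\big]\le e^{-t}V(\boldsymbol\lambda)+C. \tag{A.1}
$$

This gives tightness. Next, drive two copies by the same Poisson processes, starting at $\ell^1$ distance $\delta$. Their distance remains at most $\delta$ until the first unshared spike, which occurs at rate at most $\delta$. So they are within $\delta$ at time $t$ with probability at least $1-\delta t$. The semigroup therefore preserves bounded continuous functions, and a stationary law exists.

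Under any stationary law, (A.1) and Jensen's inequality give $\mathbb E[V\wedge n]\le\mathbb E[(e^{-t}V+C)\wedge n]$. Letting $t\to\infty$ and then $n\to\infty$ yields $\mathbb E[V]\le C$.

It remains to integrate Dynkin's formula against the stationary law. For the exponentials, this is justified because $\mathcal G\psi=O(1+V)$. For $\psi=\lambda_i$, all terms other than $-\lambda_i^2$ are integrable, so that term is integrable too, by Tonelli's theorem. The same holds for $\lambda_j$. In each case, stationarity gives $\mathbb E[\mathcal G\psi]=0$. ∎

## Appendix B. Pairs without relaxation

The examples of [3] use the limit $\tau_i=\tau_j=\infty$, in which $\phi_i(x)=\phi_j(x)=x$ and the relaxation terms disappear. In this case, assume

$$
r_i,r_j>0,\qquad\mu_{ij}+\sum_{k\ne i,j}\mu_{ik}\beta_k>0,\qquad\mu_{ji}+\sum_{k\ne i,j}\mu_{jk}\beta_k>0 .
$$

Take $[r_i,\infty)\times[r_j,\infty)$ as the state space, and require admissible solutions to satisfy also $H(x-t,y-t)\to0$ as $t\to\infty$. Then Theorem 2.2 remains true, with three changes to the proof.

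1. The bounds on $A$ and $B$ in Lemma 3.1(b) now follow from $A_t\le e^{r_j(y-t)}$ and $B_t\le e^{r_i(x-t)}$. The derivatives of their logarithms are still $O(1+t)$.
2. Lemma 3.1(c) holds because $\partial_y\log A_t\ge r_j>0$ and $\partial_x\log A_t=\mu_{ij}+\int_0^t\partial_xf(x-s,y-s)\,ds>0$ for $t>0$. The mirror inequalities hold for $B$.
3. The decay of $E_t$ was otherwise used only to obtain $E_tH(x-t,y-t)\to0$ in Lemma 3.2. This now follows from $E_t\le1$ and the added requirement. That requirement is met by $Sh$ for every $h\in X$, by the bounds in item 1, and by the transform of every law on the state space.
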